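# Exact Ambiguity Function Nulls at Nonzero Lags via Frequency Hopping: $K$ Nulls Cost at Most $K$ Chips

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case cost of placing exact nulls in the aperiodic ambiguity function of a peak-limited radar code. Given any code of length $N$ and any $K<N$ range-Doppler points with nonzero lags, we prove that $K$ frequency hops can null all the points while attenuating at most $K$ chips. The number of attenuated chips is best possible. Consequently, against $K$ point scatterers of arbitrary power at nonzero lags, the optimal worst-case SINR is exactly the fraction $1-K/N$ of its interference-free value, and a jointly optimized receive filter does not improve it. We also characterize the permutation-invariant convex power constraints under which any $K$ such points can be nulled, and we bound the remaining sidelobes at the price of additional hops. The proofs use a Borsuk–Ulam argument for the modulation symmetry of the ambiguity function. They yield a path-following method that converges globally with probability one, although we do not prove a polynomial running time.**

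***Index Terms*—Cognitive radar, ambiguity function shaping, exact nulling, peak-to-average power ratio, Borsuk–Ulam theorem.**

## I. Introduction

A radar that knows where strong unwanted returns will appear can transmit a code whose ambiguity function is small there. Aubry, De Maio, Jiang, and Zhang [1] cast this task as the minimization of a complex quartic form and proposed local improvement algorithms. They asked for worst-case guarantees, and in their Remark 2 they discussed what is lost by using a matched filter rather than a jointly optimized one. Behind both issues lies a basic question. How many arbitrarily placed returns can the waveform alone remove, and at what cost in energy?

The existing results known to us do not settle this question. Iterative designs such as [1]–[3] do not guarantee exact nulls. Volume and Welch-type bounds [4]–[6] give necessary conditions. Algebraic constructions give periodic zero ambiguity zones around the origin [5], [7], or aperiodic zones with a low but nonzero level [8]. Unimodular polynomials with prescribed zeros [9] correspond to a single lag. The general solvability criterion of Barvinok and Rudelson [10] covers $O(\sqrt N)$ quadratic equations and imposes no peak constraint.

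Linear algebra meets the same square-root barrier. If $K$ points occupy $R$ distinct lags, the chips can be split into $R+1$ classes, in each of which the equations are real-linear. Solving for one class at a time attenuates at most $RK$ chips. When the lags are all distinct, this bound is vacuous for $K\ge\sqrt N$.

We prove that the exact answer is $K$ chips, for every $K<N$ and for arbitrary nonzero lags and real Doppler frequencies. Thus $N/2$ arbitrary returns at nonzero lags can be cancelled completely with an energy loss of at most 3 dB. Some attenuation is unavoidable, since a unimodular code cannot null even one point at lag $N-1$. In continuous time, for delays of at least one chip, the envelope can be preserved exactly.

The closest mathematical precedent is the Hobby–Rice theorem [11], by which $K$ sign changes annihilate $K$ real integrals. We borrow the parametrization of interval partitions used in its topological proof [12] and in necklace splitting [13]. There are phase-valued versions for linear and odd functionals [14], [15], but they do not apply here, because the ambiguity function is unchanged by a global sign or phase. The new step is to label the intervals by *frequencies*. A common frequency shift rotates every ambiguity value at a nonzero lag, including all cross terms between intervals. The known Borsuk–Ulam theorem for circle actions [16] then forces a common zero. We reach that zero by the homotopy technique of [17].

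Section II sets up the problem. Section III presents the nulling theorems and the algorithm. Section IV derives the worst-case SINR and the sidelobe bound, and Section V concludes. Proofs are in the Appendix.

### A. Notation

Vectors and matrices are boldface. We write $\bar{(\cdot)}$ for conjugation, $(\cdot)^\dagger$ for conjugate transposition, $\odot$ for the entrywise product, and $\mathrm e(x)=e^{j2\pi x}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The unit sphere of $\mathbb C^{H+1}$ is $\mathbb S^{2H+1}$. The entries of a code are called *chips*, and $(|s(1)|^2,\dots,|s(N)|^2)$ is its *power profile*. The letter $C$ denotes absolute constants.

## II. System Model & Problem Formulation

We adopt the slow-time model of [1], with Doppler frequencies measured relative to the target. Let $\boldsymbol J^r$ be the delay by $r$ chips, and let $\boldsymbol p(\nu)$ have entries $\mathrm e((n-1)\nu)$. The ambiguity function of $\boldsymbol s\in\mathbb C^N$ is

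$$\chi_{\boldsymbol s}(r,\nu)=\boldsymbol s^\dagger\boldsymbol J^r(\boldsymbol s\odot\boldsymbol p(\nu))=\sum_{n=1}^{N-r}\mathrm e((n-1)\nu)\,s(n)\bar s(n+r).\tag{1}$$

A *scene* is a finite family of uncorrelated scatterers with lags $r_k$, powers $\sigma_k^2$, and possibly random Doppler frequencies $\nu_k$. A *point scatterer* has a fixed $\nu_k$. For a unit target amplitude, noise power $\sigma_n^2>0$, and receive filter $\boldsymbol h\ne\boldsymbol 0$, the Signal to Interference plus Noise Ratio is

$$\mathrm{SINR}(\boldsymbol s,\boldsymbol h)=\frac{|\boldsymbol h^\dagger\boldsymbol s|^2}{\sigma_n^2\|\boldsymbol h\|^2+\sum_k\sigma_k^2\,\mathbb E\,|\boldsymbol h^\dagger\boldsymbol J^{r_k}(\boldsymbol s\odot\boldsymbol p(\nu_k))|^2}.\tag{2}$$

The matched filter is $\boldsymbol h=\boldsymbol s$.

### A. Null Conditions

A *null condition* is an equation

$$\sum_{n=1}^{N-r}b(n)\,s(n)\bar s(n+r)=0,\tag{3}$$

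where $1\le r\le N-1$ and $\boldsymbol b\in\mathbb C^{N-r}$ is arbitrary. The main example is $\chi_{\boldsymbol s}(r,\nu)=0$.

Other choices of $\boldsymbol b$ null a Doppler derivative of (1), or a return with any known slow-time signature. A cross-ambiguity null between two codes, even at lag zero, is a null condition on their concatenation.

### B. Problem Formulation

The set of peak-limited codes is

$$\Delta=\{\boldsymbol s\in\mathbb C^N\setminus\{\boldsymbol 0\}:|s(n)|\le1\text{ for all }n\}.$$

Let $\mathcal S_K$ consist of all scenes with at most $K$ point scatterers, with lags in $\{1,\dots,N-1\}$ and arbitrary powers and Doppler frequencies. A cognitive radar chooses its code after learning the scene. Its guaranteed performance with a matched or a jointly designed filter is therefore

$$V_{\rm m}=\inf_{\mathcal S_K}\,\sup_{\boldsymbol s\in\Delta}\mathrm{SINR}(\boldsymbol s,\boldsymbol s),\qquad V_{\rm j}=\inf_{\mathcal S_K}\,\sup_{\boldsymbol s\in\Delta,\ \boldsymbol h\ne\boldsymbol 0}\mathrm{SINR}(\boldsymbol s,\boldsymbol h).\tag{4}$$

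Without interference, both values equal $N/\sigma_n^2$.

*Remark 1:* Every unimodular code has $|\chi_{\boldsymbol s}(N-1,\nu)|=1$. Restricting (4) to the unimodular codes of [1] would therefore give $V_{\rm m}=0$ already for $K=1$. This is why we work with $\Delta$ and count the chips that are not at full power.

## III. Design Issues

### A. Frequency Hopping Masks

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose hop instants and frequencies

$$0=x_0\le x_1\le\dots\le x_H\le x_{H+1}=N,\qquad\beta_0,\dots,\beta_H\in[0,1).$$

The associated *$H$-hop mask* $\boldsymbol w\in\mathbb C^N$ is

$$w(n)=\sum_{i=0}^{H}\big[\psi(x_{i+1}-n+1)-\psi(x_i-n+1)\big]\,\mathrm e(\beta_in).\tag{5}$$

The bracketed weights are nonnegative and sum to one, so $|w(n)|\le1$. If no hop instant lies in $(n-1,n)$, exactly one weight is nonzero, so $|w(n)|=1$. The mask is thus a succession of $H+1$ tones with at most $H$ attenuated transition chips.

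**Theorem 3.1:** For every reference code $\boldsymbol c\in\mathbb C^N$ and any $K$ null conditions, there is a $K$-hop mask $\boldsymbol w$ such that $\boldsymbol s=\boldsymbol c\odot\boldsymbol w$ satisfies all the conditions. In particular, $|s(n)|\le|c(n)|$ for all $n$, with equality for at least $N-K$ chips.

Conversely, for $1\le K<N$, every code with $\chi_{\boldsymbol s}(r,0)=0$ for $r=N-K,\dots,N-1$ has at least $K$ zero chips.

*Proof:* See Appendix B. ∎

### B. Path-Following Method

We parametrize the masks by points $\boldsymbol z=(z_0,\dots,z_H)\in\mathbb S^{2H+1}$, setting

$$x_{i+1}-x_i=\frac{N|z_i|^4}{\sum_l|z_l|^4},\qquad\mathrm e(\beta_i)=\frac{z_i}{|z_i|}.\tag{6}$$

If $z_i=0$, the $i$-th term of (5) vanishes and $\beta_i$ is irrelevant. Denote the resulting mask by $\boldsymbol w_{\boldsymbol z}$.

Given null conditions with lags $r_1,\dots,r_K$, take $H=K$. Let $F_k(\boldsymbol z)$ be the complex conjugate of the left side of the $k$-th condition, evaluated at $\boldsymbol s=\boldsymbol c\odot\boldsymbol w_{\boldsymbol z}$.

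**Algorithm HOP:** path following for $K$ null conditions, with tolerance $\epsilon>0$

**0 (Initialization):** Draw independent standard complex Gaussians $\xi_i$ and $a_{ki}$, for $1\le i,k\le K$. Put

$$a_{k0}=-\sum_{i=1}^Ka_{ki}\xi_i^{r_k},\qquad G_k(\boldsymbol z)=\sum_{i=0}^Ka_{ki}z_i^{r_k}.\tag{7}$$

Start at $t=0$, with $\boldsymbol z$ the unit vector along $(1,\xi_1,\dots,\xi_K)$.

**1 (Continuation):** Identify vectors $\boldsymbol z$ that differ by a global phase. Follow, by arc length, the solution curve of

$$t\boldsymbol F(\boldsymbol z)+(1-t)\boldsymbol G(\boldsymbol z)=\boldsymbol 0.\tag{8}$$

**2 (Stopping Criterion):** Stop when $\|\boldsymbol F(\boldsymbol z)\|\le\epsilon$.

**3 (Output):** Return $\boldsymbol c\odot\boldsymbol w_{\boldsymbol z}$.

**Theorem 3.2:** For every input, with probability one, the curve in Step 1 is regular and unbranched, and $t\to1$ and $\boldsymbol F(\boldsymbol z)\to\boldsymbol 0$ along it. Hence, if the curve is followed exactly, the algorithm stops after a finite arc length. Every accumulation point of the curve at $t=1$ gives exact nulls.

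*Proof:* See Appendix B. ∎

*Computational Complexity Issues:* The curve lies in a manifold of real dimension $2K+1$, and one evaluation of $\boldsymbol F$ takes $O(NK)$ operations for $K<N$. We have no polynomial bound on the length or conditioning of the curve.

### C. General Power Constraints

The next theorem shows that, under any convex requirement on the power profile, $K$ nulls are no harder to accommodate than the worst $K$ missing pulses.

**Theorem 3.3:** Let $1\le K<N$, and let $\mathcal Q\subseteq[0,\infty)^N$ be convex. Suppose that, for every set $S$ of $K$ chips, some profile in $\mathcal Q$ vanishes on $S$. Then any $K$ null conditions are satisfied by a code whose power profile lies in $\mathcal Q$.

If $\mathcal Q$ is invariant under permutations of the chips, the hypothesis is also necessary, even when only conditions $\chi_{\boldsymbol s}(r,\nu)=0$ are considered.

*Proof:* See Appendix C. ∎

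For example, consider unit-energy codes with peak-to-average power ratio at most $\rho$. Their profiles form the set $\{\boldsymbol q\ge\boldsymbol 0:\sum_nq(n)=1,\ q(n)\le\rho/N\}$. Every set of $K$ points at nonzero lags can be nulled by such a code **if and only if**

$$\rho\ge\frac N{N-K}.\tag{9}$$

### D. Constant Envelope Pulses and Finite Alphabets

In fast-time coding, a hop may occur inside a chip, and then no attenuation is needed. Write

$$\chi_y(\tau,f)=\int y(t)\,\bar y(t+\tau)\,\mathrm e(ft)\,dt.$$

**Theorem 3.4:** Let $u$ be a finite-energy pulse supported on $[0,T]$, and let $T_c>0$. Consider $K$ points $(\tau_k,f_k)$ with $\tau_k\ge T_c$. Let $H$ be $K$ plus the number of these points whose delay is not a multiple of $T_c$, so that $H\le2K$. There are instants $0=t_0\le\dots\le t_{H+1}=T$ and frequencies $\beta_0,\dots,\beta_H$ such that the phase-only modulation

$$y(t)=u(t)\,\mathrm e\big(\beta_i\lceil t/T_c\rceil\big),\qquad t_i\le t<t_{i+1},\tag{10}$$

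satisfies $\chi_y(\tau_k,f_k)=0$ for all $k$.

*Proof:* See Appendix D. ∎

For a rectangular $u$, (10) is a constant envelope polyphase waveform with at most $H$ switching instants besides the usual chip boundaries.

**Theorem 3.5:** Let $M$ be a prime that divides none of the lags $r_1,\dots,r_K$. Then the nulls of Theorem 3.1 can be obtained with a $2K$-hop mask whose frequencies are multiples of $1/M$. The same holds in Theorem 3.4, with $H=2K$, when $\tau_k=r_kT_c$ for all $k$.

*Proof:* See Appendix D. ∎

## IV. Performance Assessment

The assessment in this section is analytical. We first evaluate the two quantities in (4).

**Theorem 4.1:** For $1\le K<N$,

$$V_{\rm m}=V_{\rm j}=\frac{N-K}{\sigma_n^2}.\tag{11}$$

*Proof:* See Appendix E. ∎

For peak-limited codes, this settles the comparison in Remark 2 of [1] in the worst-case sense. Joint design may help in a particular scene, but it cannot raise the SINR guaranteed over $\mathcal S_K$.

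As an illustration, the two interference maps of [1] contain 18 and 28 bins. With $N=100$, all their bins can be nulled exactly, with losses of at most 0.87 dB and 1.43 dB, respectively.

*Remark 2:* The scenes that make (11) sharp use large lags, and other scenes can cost less. However, small lags can also force a loss proportional to $N$. Let $(N-1)/2<K<N$, and null the points $(1,l/K)$, $l=0,\dots,K-1$. Then the products $s(n)\bar s(n+1)$ sum to zero in every residue class modulo $K$. There are $2K-N+1$ classes containing a single product, and each chip enters at most two products. Hence at least $K-(N-1)/2$ chips vanish.

The next result covers Doppler spread and clutter at lag zero. For $r\ge1$, put $u_r(n)=s(n)\bar s(n+r)$. The interference from lag $r$ at the matched filter output is $\boldsymbol u_r^\dagger\boldsymbol T_r\boldsymbol u_r$, where

$$T_r(n,n')=\sum_{k:\,r_k=r}\sigma_k^2\,\mathbb E\,\mathrm e((n'-n)\nu_k),\qquad1\le n,n'\le N-r.$$

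Let $\lambda_{r,1}\ge\lambda_{r,2}\ge\cdots$ be the eigenvalues of $\boldsymbol T_r$, continued by zeros.

**Corollary 4.2:**

1. Consider any scene with nonzero lags, and integers $K_r\ge0$ with $K=\sum_rK_r<N$. Some $\boldsymbol s\in\Delta$ has
$$\mathrm{SINR}(\boldsymbol s,\boldsymbol s)\ge\frac{N-K}{\sigma_n^2+\sum_r\lambda_{r,K_r+1}}.$$

2. Consider any scene at lag zero, and let $1\le K<N$. Suppose that a matched filter SINR of at least $\gamma>0$ is attainable in $\Delta$ whichever $K$ chips are forced to zero. Then it is also attainable, with no chips forced to zero, after any $K$ point scatterers at nonzero lags are added.

*Proof:* See Appendix E. ∎

Finally, a few more hops prevent the nulls from creating large peaks elsewhere.

**Theorem 4.3:** Let $1\le m\le K$ and $K+m<N$. Any $K$ null conditions are satisfied by a code $\boldsymbol s\in\Delta$ that has at least $N-K-m$ unimodular chips and obeys

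$$\max_{1\le r<N,\ \nu\in\mathbb R}|\chi_{\boldsymbol s}(r,\nu)|\le C\left(\sqrt{\frac Km\,N\log N}+K\log N\right).\tag{12}$$

Its zero-lag cut differs from that of a unimodular code by at most $K+m$.

*Proof:* See Appendix F. ∎

With $m=K$, the sidelobes at nonzero lags are $o(N)$ whenever $K=o(N/\log N)$. For $K\le\sqrt{N/\log N}$, they satisfy the same $O(\sqrt{N\log N})$ bound as those of a random code.

## V. Conclusion

For peak-limited codes, each prescribed ambiguity null at a nonzero lag costs at most one chip, and this count is exact in the worst case for all $K<N$. It determines the optimal guaranteed SINR, for both matched and jointly designed filters, and the smallest peak-to-average power ratio that permits $K$ arbitrary such nulls.

We have not determined whether a code with at most $K$ attenuated chips can be computed in polynomial time, or whether Theorem 3.5 holds with $O(K)$ hops without its arithmetic restriction.

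## Appendix

### A. Zeros of Equivariant Maps

The existence statement below is the Borsuk–Ulam theorem for the circle [16]. We include a proof because it also justifies the algorithm. It uses two standard facts.

* *Parametric Sard theorem* [17]. Let $\Phi(y,a)$ be a $C^3$ map into $\mathbb R^d$, where $y$ ranges over a manifold of dimension at most $d+2$ and $a$ over a Euclidean space. If $0$ is a regular value of $\Phi$, then it is a regular value of $\Phi(\cdot,a)$ for almost every $a$.
* *Orientation of zero curves* [18, Ch. 5]. Consider a homotopy of sections of an oriented rank-$d$ vector bundle over an oriented $d$-manifold. Assume that both the homotopy and its initial section are transverse to zero. If a compact arc of zeros has both endpoints at the initial time, those endpoints have opposite indices.

**Lemma A.1:** Let $r_1,\dots,r_H$ be positive integers. Let $\boldsymbol F:\mathbb S^{2H+1}\to\mathbb C^H$ be continuous, with

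$$F_k(\zeta\boldsymbol z)=\zeta^{r_k}F_k(\boldsymbol z)\qquad\text{whenever }|\zeta|=1.\tag{13}$$

Then $\boldsymbol F$ has a zero. If $\boldsymbol F$ is $C^3$, the curve defined by (7)–(8), with $K=H$, has the properties in Theorem 3.2 with probability one.

*Proof:* Suppose first that $\boldsymbol F$ is $C^3$. Regard all the coefficients $a_{ki}$, including $a_{k0}$, as free parameters, and put $\boldsymbol\Phi=t\boldsymbol F+(1-t)\boldsymbol G$.

For $t<1$, the derivative of $\boldsymbol\Phi$ with respect to the coefficients is surjective, because some $z_i$ is nonzero. Hence, for almost every coefficient array, zero is a regular value both of $\boldsymbol\Phi$ on $\mathbb S^{2H+1}\times(-1,1)$ and of $\boldsymbol G$ on $\mathbb S^{2H+1}$.

The random array (7) has this property almost surely. Indeed, it is the image of a Gaussian vector under a polynomial self-map of $\mathbb C^{H^2+H}$. The Jacobian of that map is $\pm\det[r_ka_{ki}\xi_i^{r_k-1}]_{k,i=1}^H$, which is not identically zero. The array therefore has a density.

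Both $\boldsymbol F$ and $\boldsymbol G$ satisfy (13). They thus define sections of the complex vector bundle $\bigoplus_k\mathcal O(r_k)$ over the projective space $\mathbb{CP}^H$. The bundle and the base are oriented, and the real rank of the bundle equals the real dimension $2H$ of the base. By regularity, the zeros of $\boldsymbol\Phi$ form a one-dimensional manifold $\Gamma$, which is a closed subset of $\mathbb{CP}^H\times[0,1)$. Its boundary consists of the zeros of $\boldsymbol G$ at $t=0$. The starting point of the algorithm is one of them.

The section $\boldsymbol G$ is holomorphic, so each of its regular zeros has index $+1$. No compact arc of $\Gamma$ can therefore join two boundary points. By the classification of one-dimensional manifolds, the component containing the starting point is a half-line. It is a closed embedded submanifold, so it eventually leaves every compact set $\mathbb{CP}^H\times[0,1-\delta]$. Thus $t\to1$ along it, and

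$$\|\boldsymbol F(\boldsymbol z)\|=\frac{1-t}{t}\|\boldsymbol G(\boldsymbol z)\|\longrightarrow0.$$

Accumulation points exist by compactness, and they are zeros of $\boldsymbol F$.

Now let $\boldsymbol F$ be merely continuous. Approximate each $F_k$ uniformly within $\epsilon$ by a smooth $\tilde F_k$, and replace $\tilde F_k$ by

$$\int_0^1\mathrm e(-r_k\theta)\,\tilde F_k(\mathrm e(\theta)\boldsymbol z)\,d\theta.$$

These functions are smooth, satisfy (13), and remain within $\epsilon$ of the $F_k$. They have a common zero by the first part. Letting $\epsilon\to0$ and using compactness gives a zero of $\boldsymbol F$. ∎

### B. Proofs of Theorems 3.1 and 3.2

We first check that $\boldsymbol z\mapsto\boldsymbol w_{\boldsymbol z}$ is $C^3$. The instants $x_i$ in (6) are smooth functions of $\boldsymbol z$. The $i$-th weight in (5) equals

$$(x_{i+1}-x_i)\int_0^1\psi'\big(x_i-n+1+v(x_{i+1}-x_i)\big)\,dv,$$

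which is $|z_i|^4$ times a smooth function. The function $|z|^4(z/|z|)^n$ is smooth away from zero and positively homogeneous of degree four, so it is $C^3$ on $\mathbb C$. This proves the claim.

Multiplying $\boldsymbol z$ by a unimodular $\zeta$ leaves the hop instants unchanged and multiplies each $\mathrm e(\beta_i)$ by $\zeta$. Hence

$$w_{\zeta\boldsymbol z}(n)=\zeta^nw_{\boldsymbol z}(n).\tag{14}$$

For $\boldsymbol s=\boldsymbol c\odot\boldsymbol w_{\boldsymbol z}$, every product $s(n)\bar s(n+r)$ is then multiplied by $\zeta^{-r}$, independently of $n$. The conjugated left sides $F_k$ of the null conditions therefore satisfy (13). Lemma A.1 gives the existence part of Theorem 3.1 and all of Theorem 3.2.

The converse in Theorem 3.1 is the case $\boldsymbol h=\boldsymbol s$ of the following lemma.

**Lemma A.2:** Let $1\le K<N$. If $\boldsymbol h^\dagger\boldsymbol J^r\boldsymbol s=0$ for $r=N-K,\dots,N-1$, then the supports of $\boldsymbol s$ and $\boldsymbol h$ have at most $N-K$ common indices.

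*Proof:* We may assume that both vectors are nonzero. Let $n_1$ be the first index in the support of $\boldsymbol s$, and $n_2$ the last index in the support of $\boldsymbol h$. If $n_2-n_1\ge N-K$, then

$$\boldsymbol h^\dagger\boldsymbol J^{n_2-n_1}\boldsymbol s=\bar h(n_2)s(n_1)\ne0,$$

contrary to the hypothesis. All common indices lie in $[n_1,n_2]$, which therefore contains at most $N-K$ integers. ∎

### C. Proof of Theorem 3.3

For each set $S$ of $K$ chips, choose $\boldsymbol q^S\in\mathcal Q$ vanishing on $S$. For $\boldsymbol z\in\mathbb S^{2K+1}$, define

$$\omega_S(\boldsymbol z)=\prod_{n\notin S}|w_{\boldsymbol z}(n)|,\qquad\boldsymbol q_{\boldsymbol z}=\frac{\sum_S\omega_S(\boldsymbol z)\,\boldsymbol q^S}{\sum_S\omega_S(\boldsymbol z)}.$$

A $K$-hop mask has at most $K$ zeros, so the denominator is positive. Thus $\boldsymbol q_{\boldsymbol z}$ is continuous and lies in $\mathcal Q$. By (14), it is unchanged when $\boldsymbol z$ is multiplied by a global phase.

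If $w_{\boldsymbol z}(n)=0$, then every $S$ with $\omega_S(\boldsymbol z)>0$ contains $n$, so $q_{\boldsymbol z}(n)=0$. Consequently

$$s_{\boldsymbol z}(n)=\sqrt{q_{\boldsymbol z}(n)}\;\frac{w_{\boldsymbol z}(n)}{|w_{\boldsymbol z}(n)|},$$

extended by zero where $w_{\boldsymbol z}(n)=0$, is continuous in $\boldsymbol z$. This code has power profile $\boldsymbol q_{\boldsymbol z}$ and transforms as in (14). Applying Lemma A.1 to the conjugated null conditions at $\boldsymbol s_{\boldsymbol z}$ proves sufficiency.

For necessity, impose $\chi_{\boldsymbol s}(r,0)=0$ for $r=N-K,\dots,N-1$. By Lemma A.2, $\mathcal Q$ contains a profile with at least $K$ zeros. Permutation invariance moves these zeros to any prescribed set of $K$ chips. ∎

### D. Proofs of Theorems 3.4 and 3.5

*Theorem 3.4.* For $\boldsymbol z\in\mathbb S^{2H+1}$, define $y_{\boldsymbol z}$ by (10), with $t_{i+1}-t_i=T|z_i|^2$ and $\mathrm e(\beta_i)=z_i/|z_i|$. If $\boldsymbol z'\to\boldsymbol z$, then $y_{\boldsymbol z'}(t)\to y_{\boldsymbol z}(t)$ except possibly at the instants $t_i$. Since $|y_{\boldsymbol z'}|=|u|$ almost everywhere, dominated convergence shows that $\boldsymbol z\mapsto y_{\boldsymbol z}$ is continuous in $L^2$. Moreover,

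$$y_{\zeta\boldsymbol z}(t)=\zeta^{\lceil t/T_c\rceil}y_{\boldsymbol z}(t).$$

The difference $d=\lceil(t+\tau_k)/T_c\rceil-\lceil t/T_c\rceil$ takes only the values $\lfloor\tau_k/T_c\rfloor$ and $\lceil\tau_k/T_c\rceil$. Both are positive, and they coincide when $\tau_k$ is a multiple of $T_c$.

Split the integral defining $\chi_{y_{\boldsymbol z}}(\tau_k,f_k)$ according to the value of $d$. Over all $k$, this gives $H$ continuous functions of $\boldsymbol z$. Each is multiplied by its own factor $\zeta^{-d}$ when $\boldsymbol z$ is multiplied by $\zeta$. By Lemma A.1, their conjugates have a common zero. ∎

*Theorem 3.5.* We use Dold's theorem [19, Theorem 6.2.6]: for a nontrivial finite group, there is no equivariant map from an $n$-connected space to a free simplicial complex of dimension at most $n$.

Take $H=2K$. Restrict $\boldsymbol z$ to the points of $\mathbb S^{4K+1}$ whose nonzero coordinates have arguments in $(2\pi/M)\mathbb Z$. This set is the join of $2K+1$ copies of an $M$-point set, so it is $(2K-1)$-connected. It is invariant under the group of $M$-th roots of unity.

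In either setting, the $K$ conjugated conditions give a continuous map $\boldsymbol F$ satisfying (13). If $\boldsymbol F$ had no zero on this set, then $\boldsymbol F/\|\boldsymbol F\|$ would be an equivariant map to $\mathbb S^{2K-1}$, where $\zeta$ acts by $\mathrm{diag}(\zeta^{r_k})$. That action is free, because $M$ is prime and divides no $r_k$. This contradicts Dold's theorem. ∎

### E. Proofs of Theorem 4.1 and Corollary 4.2

*Theorem 4.1.* Given a scene in $\mathcal S_K$, apply Theorem 3.1 with a unimodular $\boldsymbol c$. The resulting code has no interference at the matched filter output, and $\|\boldsymbol s\|^2\ge N-K$. Hence

$$V_{\rm j}\ge V_{\rm m}\ge(N-K)/\sigma_n^2.$$

For the reverse inequality, place one zero-Doppler scatterer of power $P$ at each lag $N-K,\dots,N-1$. Let $(\boldsymbol s_P,\boldsymbol h_P)$ maximize (2) on the compact set where $|s(n)|\le1$ and $\|\boldsymbol h\|=1$. Choose a sequence $P\to\infty$ along which these pairs converge to some $(\boldsymbol s,\boldsymbol h)$.

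The maximum is at least $(N-K)/\sigma_n^2>0$, and the numerator of (2) is at most $N$. Thus $P\sum_r|\boldsymbol h_P^\dagger\boldsymbol J^r\boldsymbol s_P|^2$ stays bounded, where the sum runs over the occupied lags. The limit pair therefore satisfies the hypothesis of Lemma A.2. By the Cauchy–Schwarz inequality on the common support, $|\boldsymbol h^\dagger\boldsymbol s|^2\le N-K$. It follows that

$$V_{\rm j}\le\lim_{P\to\infty}\frac{|\boldsymbol h_P^\dagger\boldsymbol s_P|^2}{\sigma_n^2}\le\frac{N-K}{\sigma_n^2}.\qquad∎$$

*Corollary 4.2.* For part 1, require $\boldsymbol u_r$ to be orthogonal to the leading $\min(K_r,N-r)$ eigenvectors of $\boldsymbol T_r$. These are at most $K$ null conditions. Theorem 3.1 gives $\boldsymbol s\in\Delta$ with $\|\boldsymbol s\|^2\ge N-K$ and

$$\boldsymbol u_r^\dagger\boldsymbol T_r\boldsymbol u_r\le\lambda_{r,K_r+1}\|\boldsymbol u_r\|^2\le\lambda_{r,K_r+1}\|\boldsymbol s\|^2.$$

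Substitution in (2) proves the bound.

For part 2, note that scaling a code up to unit peak does not decrease its SINR. For a code with unit peak, put $q(n)=|s(n)|^2/\|\boldsymbol s\|^2$. In the zero-lag scene,

$$\frac1{\mathrm{SINR}(\boldsymbol s,\boldsymbol s)}=\sigma_n^2\max_lq(l)+\sum_k\sigma_k^2\,\mathbb E\Big|\sum_lq(l)\,\mathrm e((l-1)\nu_k)\Big|^2.$$

The right side is convex in $\boldsymbol q$. Let $\mathcal Q$ be the set of unit-sum profiles for which it is at most $1/\gamma$. By assumption, $\mathcal Q$ satisfies the hypothesis of Theorem 3.3. Use that theorem to null the added scatterers, and scale the code to unit peak. ∎

### F. Proof of Theorem 4.3

Put $H=K+m$, and consider the grid

$$\mathcal B=\{1,\dots,N-1\}\times\{l/(8N):0\le l<8N\}.$$

We first choose a reference code for which no $H$-hop mask produces $m+1$ large grid sidelobes. We then use the extra hops to make the $m+1$ largest grid sidelobes equal. Imposing a side property through additional equivariant equations follows the constraint method of [20].

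*1) Choice of the reference code.* Let $\boldsymbol c$ have independent uniform $\pm1$ entries. The Hanson–Wright inequality [21] states that, for a real matrix $\boldsymbol B$ with zero diagonal and any $L>0$,

$$\Pr\Big\{|\boldsymbol c^T\boldsymbol B\boldsymbol c|>C\big(\|\boldsymbol B\|_F\sqrt L+\|\boldsymbol B\|L\big)\Big\}\le2e^{-L}.\tag{15}$$

Fix an $H$-hop mask $\boldsymbol w$, distinct points $(\ell_i,f_i)\in\mathcal B$, and numbers $\gamma_i\in\{\pm1,\pm j\}$, for $i=0,\dots,m$. Then

$$\Re\sum_{i=0}^m\gamma_i\,\chi_{\boldsymbol c\odot\boldsymbol w}(\ell_i,f_i)=\boldsymbol c^T\boldsymbol B\boldsymbol c,$$

where $\boldsymbol B$ is strictly upper triangular, with

$$B(n,n+r)=\Re\Big[w(n)\bar w(n+r)\sum_{i:\,\ell_i=r}\gamma_i\,\mathrm e((n-1)f_i)\Big].$$

This matrix is a sum of $m+1$ weighted shifts of norm at most one, so $\|\boldsymbol B\|\le m+1$. Using $|w(n)|\le1$ and Parseval's identity over $8N$ consecutive values of $n$ gives $\|\boldsymbol B\|_F^2\le8N(m+1)$.

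Changing all the $x_i$ and $\beta_i$ in (5) by at most $\delta$ changes each $w(n)$ by at most $CN\delta$, since $H<N$. It thus changes each ambiguity value by at most $CN^2\delta$. There is therefore a set of at most $(CN^3)^{2H+1}$ masks, independent of $\boldsymbol c$, that approximates the ambiguity function of every $\boldsymbol c\odot\boldsymbol w$ uniformly within one.

There are at most $(32N^2)^{m+1}$ choices of the points and the $\gamma_i$. Take $L=C'K\log N$, with $C'$ a sufficiently large absolute constant. By a union bound, some $\boldsymbol c$ avoids the event in (15) for all these choices and all masks in the approximating set.

Fix this $\boldsymbol c$. Every complex $v$ satisfies $|v|\le\sqrt2\max_{\gamma\in\{\pm1,\pm j\}}\Re(\gamma v)$. Hence, for every $H$-hop mask and any $m+1$ distinct grid points,

$$\frac1{m+1}\sum_{i=0}^m|\chi_{\boldsymbol c\odot\boldsymbol w}(\ell_i,f_i)|\le C\Big(\sqrt{NL/m}+L\Big).\tag{16}$$

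*2) Equalizing the largest sidelobes.* For $\boldsymbol z\in\mathbb S^{2H+1}$ and $g=(r,f)\in\mathcal B$, write $\chi_g=\chi_{\boldsymbol c\odot\boldsymbol w_{\boldsymbol z}}(r,f)$. Let $\mu(\boldsymbol z)$ be the $(m+1)$-th largest of the numbers $|\chi_g|$. It is continuous and unchanged by a global phase of $\boldsymbol z$. With $Q=(N-1)!$, put

$$y_g(\boldsymbol z)=\max\{|\chi_g|-\mu(\boldsymbol z),0\}\,\big(\bar\chi_g/|\chi_g|\big)^{Q/r},$$

and set $y_g=0$ where $\chi_g=0$. The vector $\boldsymbol y(\boldsymbol z)$ is continuous, has at most $m$ nonzero entries, and satisfies $\boldsymbol y(\zeta\boldsymbol z)=\zeta^Q\boldsymbol y(\boldsymbol z)$.

Let $\boldsymbol V$ be a Vandermonde matrix with $m$ rows and distinct nodes indexed by $\mathcal B$. Any $m$ of its columns are independent, so $\boldsymbol V\boldsymbol y(\boldsymbol z)=\boldsymbol 0$ implies $\boldsymbol y(\boldsymbol z)=\boldsymbol 0$.

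Apply Lemma A.1 to the $K$ conjugated null conditions together with the $m$ entries of $\boldsymbol V\boldsymbol y$. At a common zero, the code $\boldsymbol s=\boldsymbol c\odot\boldsymbol w_{\boldsymbol z}$ satisfies the null conditions, and no $|\chi_g|$ exceeds $\mu(\boldsymbol z)$. Its $m+1$ largest grid sidelobes are therefore equal, and (16) bounds the maximum over $\mathcal B$.

*3) Frequencies off the grid.* Fix $r$, and let $A=\max_\nu|\chi_{\boldsymbol s}(r,\nu)|$. Bernstein's inequality gives $|\partial_\nu\chi_{\boldsymbol s}(r,\nu)|\le2\pi NA$. Modulo one, every frequency is within $1/(16N)$ of the grid. The grid maximum is thus at least $(1-\pi/8)A\ge A/2$, which proves (12).

Finally, at most $H$ chips of $\boldsymbol s$ are attenuated. Hence $\sum_n(1-|s(n)|^2)\le H$, which gives the assertion about the zero-lag cut. ∎
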